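\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Zac}{Z_{\mathrm{ac}}}
\newcommand{\qout}{q_{\mathrm{out}}}
\newcommand{\B}{\mathcal{B}}

\title{Efficiency through Positivity: Near-Optimal Synthesis for Linear Gaussian Hybrid Systems of Fixed Dimension in Time Polynomial in $\log(1/\eps)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study switching control of discrete-time \emph{stochastic hybrid systems} (SHS) with linear dynamics and nondegenerate Gaussian noise. The goal is to satisfy a co-safe or bounded temporal logic formula before leaving a compact set. Cauchi et al.\ obtained sound probability bounds for this problem from an \emph{interval Markov decision process} (IMDP) built on a grid. We replace the grid by a positive expansion of the Gaussian kernel and take feedback rules as actions. For every formula and horizon, the resulting bounds differ by at most $\eps$ and enclose both the performance of the synthesized strategy and the optimum. We prove that: (i) for a given system, the IMDP has $O((\log(1/\eps)/\log\log(1/\eps))^d)$ states, where $d$ is the largest rank of a drift matrix; (ii) in fixed dimension, for rational matrices and semialgebraic sets, an $\eps$-optimal strategy and its bounds can be computed in time polynomial in $\log(1/\eps)$, the input length including the automaton, and a scale parameter of the system; and (iii) for a family of diagonal systems, the order in (i) is optimal among abstractions with linear estimates, whereas partitions need $\Omega(\eps^{-d})$ cells. Unless $\mathrm P=\mathrm{NP}$, the time in (ii) cannot be made polynomial in the dimension or in the logarithm of the scale parameter.
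\end{abstract}

\section{Introduction}

Stochastic hybrid systems (SHS) combine discrete decisions with noisy continuous motion. When such a system must meet a temporal logic requirement, one wants a controller together with a proof of how likely it is to succeed. A standard way to obtain both is to solve a finite Markov model of the system \cite{survey}.

The size of this model depends on the accuracy $\eps$ that is required. Classical grids have error bounds proportional to the cell diameter, which leads to order $\eps^{-m}$ cells in dimension $m$ \cite{AKLP,SA13}. Piecewise polynomial interpolation raises the order of convergence for uncontrolled processes \cite{SA12}. For switched linear systems with Gaussian noise, Cauchi et al.\ \cite{Cauchi} place the discretization error inside an interval Markov decision process (IMDP). Their main result \cite[Theorem 2]{Cauchi} says that the success probability of the synthesized strategy lies in a computed interval. It bounds neither the width of that interval nor the distance from optimality. Later work tightened the intervals with richer uncertainty sets \cite{MHL,GL25}. Most recently, Gracia and Lahijanian proved that refining set-valued abstractions gives $\eps$-optimal controllers over a given finite horizon, for nonlinear systems that are known \cite{GL26a} or sampled \cite{GL26b}. All of these IMDP and set-valued methods use partitions.

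Much faster convergence is known when there is no control. Braverman, Grigo and Rojas \cite{BGR} use power series to compute the invariant measure of a map with Gaussian noise in time polynomial in $\log(1/\eps)$, for a fixed system whose map can be integrated efficiently. Control adds an obstacle. The maximum over modes makes the value function nonsmooth along switching surfaces that are not known in advance. Polynomial approximation has been used in dynamic programming, for example in \cite{GMP}, but we know of no earlier algorithm for SHS synthesis that is polynomial in $\log(1/\eps)$. For general Lipschitz data, accessed through queries, no such algorithm exists \cite{CT}.

This paper gives such an algorithm for the systems of \cite{Cauchi}, namely linear modes with nondegenerate Gaussian noise on a compact set. There are two stages. In the abstraction stage, (i) we write the transition density, up to a small relative error, as a short sum of nonnegative products, whose terms become the states of an IMDP. Its actions are feedback rules. For a given system it has $O((\log(1/\eps)/\log\log(1/\eps))^d)$ states, where $d\le m$ is the largest rank of a drift matrix. In the synthesis stage, (ii) we obtain an interval of width at most $\eps$ that contains both the performance of our strategy and the optimum, for every formula (Theorem~\ref{th:correct}). We then show that (iii) for fixed $m$ and rational semialgebraic data, synthesis takes time polynomial in $\log(1/\eps)$, the input length including the automaton, and a scale parameter $\Gamma$ (Theorem~\ref{th:time}). Finally, (iv) we prove a matching lower bound on the number of states for diagonal systems and linear estimates (Theorem~\ref{th:lower}), and hardness results for the dependence on $m$ and $\Gamma$ (Proposition~\ref{pr:hard}).

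Several ingredients come from elsewhere. The product with an automaton and the game formulation follow \cite{Cauchi}. Truncating the series of $e^{x\cdot y}$ is the basis of the improved fast Gauss transform \cite{YDGD}. Passing to a smaller decision process by exchanging the factors of a stochastic factorization appears in \cite{BPP}. The lower bound uses classical total positivity \cite{Karlin}.

\section{Problem Formulation}

\subsection{Stochastic Hybrid Systems}

\begin{definition}[SHS]
A system $\mathcal H$ has a finite ordered set of modes $A$ and a continuous state in $\R^m$ that evolves by
\[
\mathbf x(k+1)=F(a_k)\mathbf x(k)+G(a_k)\mathbf w(k),\qquad a_k\in A,
\]
where the $\mathbf w(k)$ are independent with law $\mathcal N(0,Cov_w)$.
\end{definition}

We assume that each $\Sigma_a=G(a)\,Cov_w\,G(a)^T$ is positive definite, as the whitening step of \cite{Cauchi} also requires. The transition density is then
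\[
t_a(x,y)=c_a\exp\big(-\tfrac12(y-F(a)x)^T\Sigma_a^{-1}(y-F(a)x)\big),\qquad c_a=((2\pi)^m\det\Sigma_a)^{-1/2}.
\]
Put $d_a=\operatorname{rank}F(a)$ and $d=\max_a d_a$. A \emph{switching strategy} $\sigma$ chooses $a_k$ as a Borel function of the path up to time $k$.

Let $X\subset\R^m$ be compact with positive volume. Each proposition $p_i$ in a finite set $\Upsilon$ has a Borel region $r_i\subseteq X$, and $L(x)=\{p_i:x\in r_i\}$. We write $X_\ell=\{x\in X:L(x)=\ell\}$, and $K$ for the number of these sets that have positive volume.

\begin{definition}[Scale parameter]
A scale parameter is an integer $\Gamma\ge2$ such that $X\subseteq B:=[-\Gamma,\Gamma]^m$ and all $F(a)$, $\Sigma_a$ and $\Sigma_a^{-1}$ have spectral norm at most $\Gamma$.
\end{definition}

\subsection{Temporal Logic Specifications}

Specifications are formulas $\varphi$ of co-safe LTL (csLTL) or bounded LTL (BLTL) over $\Upsilon$. We use only the fact that the good prefixes of $\varphi$, meaning the finite words all of whose extensions satisfy $\varphi$, are recognized by a deterministic finite automaton (DFA) $(Z,2^\Upsilon,\tau,z_0,\Zac)$ \cite{KV}. We write $z_x=\tau(z_0,L(x))$ for the state reached after reading the label of the initial point $x$.

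\subsection{Problem Statement}

Let $P(\varphi\mid x,\sigma)$ be the probability that, starting from $x\in X$, there is a $k$ such that $\mathbf x(0),\dots,\mathbf x(k)$ lie in $X$ and their labels form a good prefix. Let $P^*(\varphi\mid x)=\sup_\sigma P(\varphi\mid x,\sigma)$.

\begin{problem}[Certified synthesis]\label{pb}
Given $\eps\in(0,1)$, find a strategy $\sigma$ and functions $\check p,\hat p$ such that, for all $x\in X$,
\begin{equation}\label{eq:goal}
\check p(x)\le P(\varphi\mid x,\sigma)\le P^*(\varphi\mid x)\le\hat p(x)\le\check p(x)+\eps .
\end{equation}
\end{problem}

\subsection{Overview of Proposed Approach}

We split a transition into two random choices. First an index is drawn, and then the next point is drawn from a density that depends only on that index. The indices are the abstract states. The mode is chosen after the point is seen, so an abstract action is a map from points to modes. The switching surfaces therefore never have to be resolved by the state space. They appear only inside integrals, which we evaluate to high precision. All proofs are in Appendix~\ref{app}.

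\section{Preliminaries}

\subsection{Markov Models}

\begin{definition}[IMDP]
An IMDP \cite{GLD} has a finite set of labeled states $Q$, a set of actions, and bounds $\check P(q,\pi,q')\le\hat P(q,\pi,q')$ for each action $\pi$ and states $q,q'$. A distribution $\gamma$ on $Q$ is \emph{feasible} for $(q,\pi)$ if $\check P(q,\pi,\cdot)\le\gamma\le\hat P(q,\pi,\cdot)$.
\end{definition}

Unlike \cite{Cauchi}, we allow infinitely many actions. A count of states alone then says little about cost, which is why Theorem~\ref{th:time} bounds the total running time.

\subsection{Semialgebraic Sets and Convex Minimization}\label{sec:tools}

A \emph{semialgebraic} set is given by a Boolean formula in polynomial inequalities with rational coefficients. Polynomials are written densely, numbers in binary, and time is counted in bit operations. We use three known facts. In a fixed number of variables, resultants and square-free parts can be computed in polynomial time \cite{BPR}. The complex roots of a rational univariate polynomial can be found to $b$ bits in time polynomial in $b$ and the input length \cite{Pan}. The third fact is a special case of \cite[Theorem 4.3.13]{GLS}.

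\medskip
\noindent\textbf{Convex minimization.} Let $\Psi:\R^D\to\R$ be convex, with a minimizer in $[0,1]^D$. Suppose an oracle evaluates $\Psi$ at rational points to any requested precision. Then a rational point whose value is within $2^{-b}$ of the minimum can be found in oracle time polynomial in $D$ and $b$.

\section{SHS Abstraction as an IMDP}\label{sec:abs}

Put $\eta=2^{-4\Gamma^3}$ and $\lambda=9m^3\Gamma^4$. The first lemma shifts coordinates so that the term coupling $x$ and $y$ is a sum of products of positive functions.

\begin{lemma}\label{le:shift}
For each mode $a$ and all $x$, we have $\int_Bt_a(x,y)\,dy\le1-\eta$. Moreover, there are affine maps $\xi_a,\zeta_a:\R^m\to\R^{d_a}$ and polynomials $g_a,h_a$ of degree at most two such that
\[
t_a(x,y)=c_a\,e^{g_a(x)}e^{h_a(y)}e^{\xi_a(x)\cdot\zeta_a(y)}.
\]
On $B$, the components of $\xi_a$ lie in $[1,3m\Gamma^3]$, those of $\zeta_a$ lie in $[1,3m\Gamma]$, and $|g_a|,|h_a|\le(m\Gamma)^{O(1)}$.
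\end{lemma}

Let $\delta=\eps\eta/2$ and $\theta=1/(1-\delta)$. Let $n\ge0$ be the least integer with $\lambda^{n+1}/(n+1)!\le\delta$. Define $J^a=\{(a,\alpha):\alpha\in\mathbb Z_{\ge0}^{d_a},\ |\alpha|\le n\}$ and $J=\bigcup_aJ^a$. For $j=(a,\alpha)$, in multi-index notation, set
\[
\kappa_j=\int_Be^{h_a}\zeta_a^\alpha,\qquad
\nu_j(y)=\frac{e^{h_a(y)}\zeta_a(y)^\alpha}{\kappa_j},\qquad
e_j(x)=\frac{c_a\kappa_j\,e^{g_a(x)}\xi_a(x)^\alpha}{\alpha!}.
\]
Each $\nu_j$ is a positive probability density on $B$, and each $e_j$ is positive on $B$.

\begin{proposition}\label{pr:expand}
Let $\check t_a(x,y)=\sum_{j\in J^a}e_j(x)\nu_j(y)$. For $x,y\in B$,
\begin{equation}\label{eq:sandwich}
\check t_a(x,y)\le t_a(x,y)\le\theta\,\check t_a(x,y),\qquad \sum_{j\in J^a}e_j(x)\le1-\eta .
\end{equation}
Also $\theta(1-\eta)\le1-\eta/2$ and $n\le e^2\lambda+\ln(1/\delta)$. For fixed $m$ and $\Gamma$, as $\eps\to0$,
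\[
n\le(1+o(1))\frac{\ln(1/\eps)}{\ln\ln(1/\eps)}.
\]
\end{proposition}

We now define the IMDP $\mathcal I_\eps$.

\textbf{IMDP States and Labels.} Let $Q^a$ consist of the pairs $q=(j,\ell)$ with $j\in J^a$ and $X_\ell$ of positive volume. Give $q$ the label $L(q)=\ell$, and put
\[
\mu_q=\int_{X_\ell}\nu_j,\qquad \nu_q=\frac{\nu_j\mathbf 1_{X_\ell}}{\mu_q},\qquad e_q=\mu_qe_j .
\]
State $q$ stands for a random point with density $\nu_q$. For $x\in X$ and almost every $y\in X$,
\begin{equation}\label{eq:factor}
\sum_{q\in Q^a}e_q(x)\nu_q(y)=\check t_a(x,y).
\end{equation}
Let $\bar Q=\bigcup_aQ^a$ and $Q=\bar Q\cup\{\qout\}$, where $\qout$ is absorbing and represents failure.

\textbf{IMDP Actions and Transition Probabilities.} An action is a \emph{feedback rule}, that is, a Borel map $\pi:X\to A$. For $q\in\bar Q$ and $q'\in Q^a$, define
\[
\check P(q,\pi,q')=\int_{\pi^{-1}(a)}\nu_q(y)e_{q'}(y)\,dy,\qquad \hat P(q,\pi,q')=\theta\check P(q,\pi,q').
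\]
The interval for $\qout$ is $[\,1-\sum_{q'\in\bar Q}\hat P(q,\pi,q'),\ 1-\sum_{q'\in\bar Q}\check P(q,\pi,q')\,]$. By Proposition~\ref{pr:expand}, it lies in $[\eta/2,1]$.

\begin{remark}
Every $\nu_q$ is supported on a single set $X_\ell$. The labels are therefore exact for regions of any shape, and the inner and outer labelings of \cite{Cauchi} are not needed.
\end{remark}

\section{Computation of the IMDP}

In this section $m$ is fixed, and $F(a)$, $\Sigma_a$ and $\eps$ are rational. We first replace the functions of Section~\ref{sec:abs} by polynomials.

\begin{proposition}\label{pr:poly}
Given $b$, one can compute rational polynomials $\tilde e_j,\tilde\nu_j$ that are within $2^{-b}$ of $e_j,\nu_j$ on $B$, for all $j\in J$. The time is polynomial in the input length, $\Gamma$, $\log(1/\eps)$ and $b$.
\end{proposition}

If $X$ and the regions are semialgebraic and a rule compares polynomials, the integrals we need become integrals of polynomials over semialgebraic sets. For a fixed set, Lairez, Mezzarobba and Safey El Din \cite{LMS} compute volumes in time almost linear in the precision. Our sets have degrees that grow with the precision, so we need the following auxiliary statement, for which we include a proof.

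\begin{lemma}\label{le:int}
Fix $m$. Given a rational polynomial $p$, integers $M,b\ge1$ and a semialgebraic set $S\subseteq[-M,M]^m$, one can compute $\int_Sp$ to within $2^{-b}$ in time polynomial in $b$ and the input length.
\end{lemma}

The proof uses the projection step of cylindrical algebraic decomposition \cite{BPR}. It also uses the idea, due to Yomdin \cite{Yomdin} and developed by Binyamini and Novikov \cite{BN}, that logarithmically many analytic pieces suffice once a thin neighborhood of the singularities is removed.

\section{Strategy Synthesis as a Game}

On the product of $\mathcal I_\eps$ and the DFA, the controller picks a rule and an adversary picks a feasible distribution. The state $\qout$ has value zero. For $q\in\bar Q$, the lower and upper values are $\check v(q,z)=\hat v(q,z)=1$ if $z\in\Zac$, and otherwise
\begin{equation}\label{eq:game}
\begin{aligned}
\check v(q,z)&=\sup_\pi\min_{\gamma\text{ feasible}}\sum_{q'\in\bar Q}\gamma(q')\,\check v\big(q',\tau(z,L(q'))\big),\\
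\hat v(q,z)&=\sup_\pi\max_{\gamma\text{ feasible}}\sum_{q'\in\bar Q}\gamma(q')\,\hat v\big(q',\tau(z,L(q'))\big).
\end{aligned}
\end{equation}
Define functions of the continuous state by
\[
\check W_a(x,z)=\sum_{q\in Q^a}e_q(x)\,\check v\big(q,\tau(z,L(q))\big),\qquad
\hat W_a(x,z)=\theta\sum_{q\in Q^a}e_q(x)\,\hat v\big(q,\tau(z,L(q))\big).
\]
Let $\check V=\max_a\check W_a$ and $\hat V=\max_a\hat W_a$ when $z\notin\Zac$, and let $\check V=\hat V=1$ when $z\in\Zac$.

\begin{proposition}\label{pr:game}
Equations \eqref{eq:game} have unique solutions with values in $[0,1]$. They satisfy
\[
\check v(q,z)=\int\nu_q(y)\check V(y,z)\,dy,\qquad \hat v(q,z)=\int\nu_q(y)\hat V(y,z)\,dy .
\]
The rule $\pi_z^*$ that sends $x$ to the first maximizer of $\check W_a(x,z)$ attains the first supremum for every $q$.
\end{proposition}

The optimal rule does not depend on $q$. This matters because $q$ cannot be read from a path of $\mathcal H$.

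The contraction factor of \eqref{eq:game} may be exponentially close to one in terms of $\Gamma$, so we do not use value iteration. Instead we adapt the linear programming description of a value function \cite{Puterman}. Let $D=|J||Z|$. For $u\in\R^{J\times Z}$, set $V^u(y,z)=1$ if $z\in\Zac$, and $V^u(y,z)=\max_a\sum_{j\in J^a}e_j(y)u_{j,z}$ otherwise. Define
\begin{align}
(\Phi u)_{j,z}&=\int_X\nu_j(y)\,V^u\big(y,\tau(z,L(y))\big)\,dy,\label{eq:Phi}\\
\Psi(u)&=\sum_{j,z}u_{j,z}+\frac{D+1}{\eta}\max\Big\{0,\ \max_{j,z}(\Phi u-u)_{j,z}\Big\}.\nonumber
\end{align}

\begin{proposition}\label{pr:convex}
There is a point $u^*\in[0,1]^{J\times Z}$ with $\check W_a(x,z)=\sum_{j\in J^a}e_j(x)u^*_{j,z}$ for all $a,x,z$. The function $\Psi$ is convex, and $\Psi(u)-\Psi(u^*)\ge\|u-u^*\|_\infty$ for every $u$.
\end{proposition}

\section{Correctness}

Let $\sigma^*$ be the switching strategy that tracks the DFA state $z$ and applies mode $\pi_z^*(x)$ at the point $x$. Its choices outside $X$ are irrelevant. Put $\check p(x)=\check V(x,z_x)$ and $\hat p(x)=\hat V(x,z_x)$.

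\begin{theorem}\label{th:correct}
Let $\mathcal H$ have positive definite covariances, let $X$ be compact with positive volume, and let the regions be Borel. For $\eps\in(0,1)$, the IMDP $\mathcal I_\eps$ does not depend on the formula and has
\[
|Q|=1+K\sum_{a\in A}\binom{n+d_a}{d_a}
\]
states. For a given system, set and regions, this is $O\big((\log(1/\eps)/\log\log(1/\eps))^d\big)$ as $\eps\to0$. For every csLTL or BLTL formula $\varphi$ and every $x\in X$,
\[
\check p(x)\le P(\varphi\mid x,\sigma^*)\le P^*(\varphi\mid x)\le\hat p(x)\le\check p(x)+\eps .
\]
\end{theorem}

Compared with \cite[Theorem 2]{Cauchi}, the upper bound now covers all strategies, and the width is prescribed in advance for all formulas at once. The next theorem shows that the small state space yields a small total cost.

\begin{theorem}\label{th:time}
Fix $m$. The input consists of rational matrices $F(a)$ and $\Sigma_a\succ0$, a compact semialgebraic set $X$ of positive volume, semialgebraic regions, a scale parameter $\Gamma$, the transition table of a DFA for $\varphi$, and a rational $\eps\in(0,1)$. A deterministic algorithm solves Problem~\ref{pb} in time polynomial in the input length, $\Gamma$ and $\log(1/\eps)$.

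Its output is a list of rational polynomials $\tilde W_{a,z}$. The strategy applies the first mode that maximizes $\tilde W_{a,z}(x)$, where $z$ is the current DFA state. The bounds are $\max_a\tilde W_{a,z_x}(x)\mp\eps/2$ if $z_x\notin\Zac$, and both equal one otherwise.
\end{theorem}

\begin{remark}
The DFA can be much larger than the formula. The degree of the polynomial time bound depends on $m$, and the constants are large when the noise is small. These are asymptotic results, and we make no claim about speed at the moderate accuracies tested in \cite{Cauchi}.
\end{remark}

\section{Case Studies}

We use two analytical case studies, rather than experiments, to determine how far the theorems could be improved.

\subsection{Case Study 1 -- Number of States}

Take a single mode with $F=\operatorname{diag}(f_1,\dots,f_m)$ and a positive definite diagonal covariance. Suppose $f_i\ne0$ exactly for $i\le d$, where $d\ge1$. Let $X=[-1,1]^m$ and $r_i=\{x\in X:x_i\ge0\}$ for $i\le d$. The first and third case studies of \cite{Cauchi} have dynamics of this form.

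For a word $w=w_1\cdots w_k$ over $\{0,1\}^d$ with $k\ge1$, let $\varphi_w$ say that at each time $j=1,\dots,k$, proposition $p_i$ holds exactly when $w_{j,i}=1$. This is a formula of both csLTL and BLTL. There is only one strategy, so we write $P(\varphi_w\mid x)$.

\begin{theorem}\label{th:lower}
For each such system there is a $c>0$ for which the following holds for all small $\eps$. Let $b_1,\dots,b_N$ be real functions on $X$. Suppose that, for every $w$, some linear combination of them is uniformly within $\eps$ of $P(\varphi_w\mid\cdot)$. Then:
\begin{enumerate}
\item[(a)] $N\ge c\,\big(\ln(1/\eps)/\ln\ln(1/\eps)\big)^d$;
\item[(b)] $N\ge c\,\eps^{-d}$ if the $b_i$ are the indicators of a partition of $X$.
\end{enumerate}
\end{theorem}

Part (a) covers every abstraction with \emph{linear estimates}: the initial point determines weights on the abstract states, independently of the formula, and the estimate is the weighted sum of their values. The weights may depend on $\eps$ and on the regions. Partitions and linear interpolation schemes are of this kind. So is $\mathcal I_\eps$, with weights $e_q(x)$, because $\varphi_w$ ignores the initial label. The order in Theorem~\ref{th:correct} is thus attained, including the $\log\log$ factor. Part (b) applies to any certificate that is constant on cells, however its uncertainty sets are chosen.

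\subsection{Case Study 2 -- Scaling in Dimension and Noise}

Theorem~\ref{th:time} fixes $m$ and depends on $\Gamma$ rather than $\log\Gamma$. Neither restriction can be dropped unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}\label{pr:hard}
Consider the problem of approximating $P^*(\varphi\mid x)$ to within $\eps$ at a given rational $x$, with polytopes as sets and with all numbers written in binary.
\begin{enumerate}
\item[(a)] If $m$ is part of the input, the problem is $\#\mathrm P$-hard, even for $\Gamma=2$ and one mode.
\item[(b)] If $\Gamma$ is unrestricted, the problem is $\mathrm{NP}$-hard, even for $m=2$ and $\eps=1/4$.
\end{enumerate}
In both cases the formula is fixed.
\end{proposition}

\section{Conclusions}

For switched linear systems with nondegenerate Gaussian noise on a compact set, a positive expansion of the kernel gives an abstraction that certifies near-optimality for all formulas. Its number of states is polylogarithmic in $1/\eps$ for a given system, and is of optimal order among linear estimates on the diagonal examples. In fixed dimension and with rational semialgebraic data, the whole synthesis takes time polynomial in the number of digits requested. Degenerate noise and a practical implementation are left open.

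\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma \ref{le:shift}}

The first coordinate of the next state is Gaussian with variance at least $1/\Gamma$. Consider the tail on the same side as its mean. For a standard normal variable $Y$, the probability of leaving $B$ is at least
\[
\Pr(Y>\Gamma^{3/2})\ge(2\pi)^{-1/2}e^{-(\Gamma^{3/2}+1)^2/2}\ge(2\pi)^{-1/2}e^{-2\Gamma^3}\ge\eta .
\]

The only term of $\ln t_a$ that involves both variables is $x^TMy$, where $M=F(a)^T\Sigma_a^{-1}$. This matrix has rank $d_a$ and entries of modulus at most $\Gamma^2$. Choose a $d_a\times d_a$ submatrix whose determinant has the largest modulus, and let $u_1,\dots,u_{d_a}$ be the corresponding columns of $M$. By Cramer's rule, $M=\sum_iu_iw_i^T$ with $\|w_i\|_\infty\le1$. Put
\[
\xi_{a,i}(x)=u_i\cdot x+2m\Gamma^3,\qquad \zeta_{a,i}(y)=w_i\cdot y+2m\Gamma .
\]
These have the stated ranges on $B$. The difference $x^TMy-\xi_a(x)\cdot\zeta_a(y)$ is an affine function of $x$ plus an affine function of $y$. Adding these to $-\frac12x^TF(a)^T\Sigma_a^{-1}F(a)x$ and $-\frac12y^T\Sigma_a^{-1}y$ defines $g_a$ and $h_a$, and their bounds follow. If $d_a=0$, the sums are empty. \qed

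\subsection{Proof of Proposition \ref{pr:expand}}

Let $s=\xi_a(x)\cdot\zeta_a(y)$, so that $0\le s\le\lambda$. By the multinomial theorem,
\[
\frac{\check t_a(x,y)}{t_a(x,y)}=e^{-s}\sum_{k=0}^n\frac{s^k}{k!}.
\]
By Taylor's theorem this lies between $1-\lambda^{n+1}/(n+1)!\ge1-\delta$ and $1$. Integrating $\check t_a\le t_a$ over $y\in B$ gives the bound on $\sum_je_j$. Since $\delta\le\eta/2$ and $1-\eta\le(1-\eta/2)^2$, we have $\theta(1-\eta)\le1-\eta/2$.

Finally, $\lambda^k/k!\le(e\lambda/k)^k$. This is at most $\delta$ when $k\ge\max\{e^2\lambda,\ln(1/\delta)\}$. For fixed $m,\Gamma$ and $\rho>0$, it is also at most $\delta$ when $k=\lceil(1+\rho)\ln(1/\eps)/\ln\ln(1/\eps)\rceil$ and $\eps$ is small. \qed

\subsection{Proof of Proposition \ref{pr:poly}}

Since $m$ is fixed, the construction in Lemma~\ref{le:shift} takes polynomial time and produces rational $\xi_a,\zeta_a,g_a,h_a$. By Proposition~\ref{pr:expand}, $n$ and $|J|$ are polynomially bounded. On $B$ we have $|g_a|,|h_a|\le\Gamma^{O(1)}$. Truncating the exponential series at degree $\Gamma^{O(1)}+O(b')$ therefore approximates $e^{g_a}$ and $e^{h_a}$ to within $2^{-b'}$, for any $b'$. Integrating the resulting polynomials over $B$ approximates $\kappa_j$.

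The quantities $c_a$, $\kappa_j$, $\alpha!$, $e^{g_a}$, $e^{h_a}$, $\xi_a^\alpha$ and $\zeta_a^\alpha$ all have logarithms bounded in modulus by a polynomial in $\Gamma$ and $n$. For the lower bounds we use $\xi_{a,i},\zeta_{a,i}\ge1$. Forming $e_j$ and $\nu_j$ thus loses only polynomially many bits, and a polynomially large $b'$ suffices. \qed

\subsection{Proof of Lemma \ref{le:int}}

Notation in this proof is local, and all implied constants depend only on $m$. We use induction on $m$, the case $m=0$ being an evaluation. We shall use the following consequence of Cauchy's estimates.
\begin{itemize}
\item[(T)] A function holomorphic and bounded by $H$ on $|u|<r$ is within $H2^{-N}$ of its Taylor polynomial of degree $N$ on $|u|\le r/2$.
\end{itemize}

\textbf{Step 1: projection.} Let $\Delta_m$ be the product of the nonzero polynomials that describe $S$. For $k=m,\dots,1$, suppose that a nonzero $\Delta_k\in\mathbb Q[y_1,\dots,y_k]$ is given, and let $P_k$ be the square-free part of $y_k\Delta_k$. Apply a substitution $y_i\mapsto y_i+c_iy_k$, for $i<k$, to all the data. Choose the integers $0\le c_i\le\deg P_k$ so that the top homogeneous part of $P_k$ is nonzero at $(c_1,\dots,c_{k-1},1)$. After scaling, $P_k$ is monic in $y_k$. Put
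\[
\Delta_{k-1}=\operatorname{Res}_{y_k}(P_k,\partial P_k/\partial y_k).
\]
This is nonzero because $P_k$ is square-free. The substitutions preserve volume, and later ones preserve the properties already obtained. Note that $E_k=P_k^{\deg\Delta_k}/\Delta_k$ is a polynomial.

Enlarge $M$ so that the transformed $S$ lies in $[-M,M]^m$. Since $m$ is fixed, all these objects can be computed in polynomial time. Let $s_0\ge2$ be an integer, polynomial in the input length, that bounds their encoding lengths and degrees. Define
\[
G_k(y_1,\dots,y_k)=\int p\,\mathbf 1_S\,dy_{k+1}\cdots dy_m .
\]
These Borel functions vanish outside $[-M,M]^k$. They are bounded by some $H$ with $1\le H\le2^{s_0^{O(1)}}$.

\textbf{Step 2: local approximation.} Call a holomorphic map $\gamma$ from the unit disc to $\mathbb C^k$ \emph{$s$-admissible} if it is real on $(-1,1)$, its components are bounded by $2^s$, the function $P_k\circ\gamma$ has no zeros, and $|P_k(\gamma(0))|\ge2^{-s}$.

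\emph{Claim.} For $1\le k\le m$ there is an integer $C_k\ge1$, depending only on $m$, with the following property. If $s\ge s_0$ is an integer and $\gamma$ is $s$-admissible, then $G_k\circ\gamma$ is within $2^{-s}$ of a polynomial of degree at most $s^{C_k}$ on $[-s^{-C_k},s^{-C_k}]$.

For $k=m$, no nonzero polynomial describing $S$ vanishes on $\gamma((-1,1))$. Hence $G_m\circ\gamma$ equals either $0$ or $p\circ\gamma$ throughout $(-1,1)$. Since $|p\circ\gamma|\le2^{s^{O(1)}}$ on the disc, (T) applies.

Assume the claim for $k+1$, and let $\gamma$ be $s$-admissible in $\mathbb C^k$. The identity $\Delta_kE_k=P_k^{\deg\Delta_k}$ shows that $\Delta_k\circ\gamma$ has no zeros and that $|\Delta_k(\gamma(0))|\ge2^{-s^{O(1)}}$. The roots of the monic polynomial $P_{k+1}(\gamma(u),\cdot)$ are therefore distinct. They form holomorphic functions $\rho_1(u),\dots,\rho_D(u)$ on the disc, where $1\le D\le s_0$, and they are bounded by $2^{s^{O(1)}}$. Since $|\Delta_k\circ\gamma|=\prod_{i\ne j}|\rho_i-\rho_j|$, we also have $|\rho_i(0)-\rho_j(0)|\ge2^{-s^{O(1)}}$ for $i\ne j$.

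The holomorphic function
\[
f(u)=\log\frac{\rho_i(u)-\rho_j(u)}{\rho_i(0)-\rho_j(0)},\qquad f(0)=0,
\]
thus has real part at most some $R=s^{O(1)}$, with $R\ge1$. The Borel--Carath\'eodory inequality gives $|f(u)|\le2R|u|/(1-|u|)$. Put $\kappa=1/(16D)$, $r=\kappa/(8R)$ and $\beta_j(u)=\rho_j(u)-\rho_j(0)$. For $|u|<r$ we get $|e^{f(u)}-1|\le\kappa$, that is,
\begin{equation}\label{eq:motion}
|\beta_i(u)-\beta_j(u)|\le\kappa\,|\rho_i(0)-\rho_j(0)|\qquad\text{for all }i,j.
\end{equation}

We now move the real line along with the roots, using inverse-distance weights \cite{Shepard}. For $t\in\R$, set
\[
l_j=|t-\rho_j(0)|,\qquad l=\min_jl_j,\qquad
\omega_j(t)=\frac{l_j^{-2}}{\sum_il_i^{-2}},\qquad
\chi_u(t)=t+\sum_j\omega_j(t)\beta_j(u).
\]
The points $\rho_j(0)$ are distinct, so clearing denominators shows that each $\omega_j$ extends smoothly to all of $\R$. The weights sum to one. Where $l>0$ they satisfy $\omega_j\le l^2/l_j^2$ and $|\omega_j'|\le4\omega_j/l$. By \eqref{eq:motion}, for $|u|<r$ and every $i$,
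\begin{equation}\label{eq:avoid}
\big|\chi_u(t)-\rho_i(u)-(t-\rho_i(0))\big|
\le\kappa\sum_j\omega_j(l_i+l_j)\le\kappa(D+1)l_i\le l_i/2 .
\end{equation}
Choosing $i$ with $l_i=l$, and using $\sum_j\omega_j'=0$, we also get
\begin{equation}\label{eq:jac}
|\partial_t\chi_u(t)-1|=\Big|\sum_j\omega_j'(\beta_j-\beta_i)\Big|
\le\sum_j\frac{4l}{l_j^2}\,2\kappa l_j\le8\kappa D=\frac12 .
\end{equation}
By continuity this holds for all $t$.

The map $u\mapsto\overline{\rho_j(\bar u)}$ is again one of the roots, and it has the same weight as $\rho_j$. Thus $\chi_u$ is real for real $u$. By \eqref{eq:jac} it is then an increasing diffeomorphism of $\R$, and it moves points by at most $2^{s^{O(1)}}$. Hence, for some $T=2^{s^{O(1)}}$ and all real $|u|<r$,
\[
G_k(\gamma(u))=\int_{-T}^Tf_t(u)\,dt,\qquad f_t(u)=G_{k+1}\big(\gamma(u),\chi_u(t)\big)\,\partial_t\chi_u(t).
\]
Here $|f_t(u)|\le2H$. Discard the $t$ with $l<\varsigma:=2^{-s-3}/(DH)$. They have measure at most $2D\varsigma$, so they contribute at most $2^{-s-1}$.

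For each remaining $t$, consider $u\mapsto(\gamma(ru),\chi_{ru}(t))$ on the unit disc. By \eqref{eq:avoid}, $P_{k+1}$ does not vanish along this map. At $u=0$ its modulus is $\prod_jl_j\ge\varsigma^D$. The map is therefore $s'$-admissible for $s'=s^c$, whenever the integer constant $c$ is large enough.

Apply the claim for $k+1$ to the first factor of $f_t$. Apply (T) to the second factor, which is holomorphic in $u$ and bounded by $3/2$. It follows that $f_t$ is within $O(H2^{-s'})$ of a polynomial of degree at most $N=(s')^{C_{k+1}}+s'$ on the interval $|u|\le r(s')^{-C_{k+1}}$. Neither $N$ nor this interval depends on $t$.

Interpolation at $N+1$ Chebyshev nodes has Lebesgue constant $O(\log N)$. The interpolant of $f_t$ is therefore within $O(NH2^{-s'})$ of $f_t$, and it depends measurably on $t$. Integrating it over the remaining $t$ gives a polynomial of degree at most $N$, with error $O(TNH2^{-s'})$. This is at most $2^{-s-1}$ if $c$ is large enough. Both $N$ and the reciprocal of the interval length are $s^{O(1)}$, which proves the claim.

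\textbf{Step 3: quadrature.} Let $w=(s_0+b)^c$ for a large integer constant $c$. Put $s=w^2$, $\Lambda=s^{C_1}$ and $\varsigma=2^{-w}$. Approximate the roots of $P_1$ to within $\varsigma$, and let $Y$ be the set of rational real parts of these approximations. Starting from $[-M,M]$, treat an interval $[y-h,y+h]$ as follows. Discard it if $h\le\varsigma$. Otherwise accept it if $\operatorname{dist}(y,Y)\ge3\Lambda h$, and bisect it if not.

There are $O(w)$ levels, and $O(s_0\Lambda)$ intervals are bisected at each level. The discarded intervals have total length $O(s_0\Lambda\varsigma)$. For large $c$ they contribute at most $2^{-b-1}$ to $\int G_1=\int_Sp$.

For an accepted interval, all roots of $P_1$ are at distance at least $2\Lambda h>\varsigma$ from $y$. Hence $|P_1(y)|\ge\varsigma^{s_0}\ge2^{-s}$, and $\gamma(u)=y+\Lambda hu$ is $s$-admissible. By the claim, $G_1$ is within $2^{-s}$ of a polynomial $\Pi$ of degree at most $\Lambda$ on the whole interval.

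Gauss--Legendre quadrature with $\Lambda$ nodes is exact for $\Pi$ and has positive weights that sum to $2h$. Compute its nodes and weights to within $h2^{-s}$, keeping the nodes in the interval. This takes polynomial time by root finding. At each rounded node, $G_1$ is an integral of the original type in dimension $m-1$, with input of polynomial length. Compute it to within $2^{-s}$ by induction.

Markov's inequality gives $|\Pi'|\le\Lambda^2(H+1)/h$ on the interval. The total error on the interval is therefore $O(h\Lambda^2H2^{-s})$. The sum over all accepted intervals is $O(M\Lambda^2H2^{-s})$, which is at most $2^{-b-1}$ for large $c$. There are polynomially many recursive calls, and the depth $m$ is fixed, so the running time is polynomial. \qed

\subsection{Proof of Proposition \ref{pr:game}}

For nonnegative values, each sum in \eqref{eq:game} is nondecreasing in every $\gamma(q')$ with $q'\in\bar Q$. The choices $\gamma=\check P$ and $\gamma=\hat P$ on $\bar Q$, with the remaining mass on $\qout$, are both feasible. They therefore attain the minimum and the maximum. Their mass on $\bar Q$ is at most $1-\eta/2$, so both equations define contractions of $[0,1]^{\bar Q\times Z}$ and have unique solutions.

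For a fixed rule $\pi$, the two resulting sums are
\[
\int\nu_q(y)\check W_{\pi(y)}(y,z)\,dy\qquad\text{and}\qquad\int\nu_q(y)\hat W_{\pi(y)}(y,z)\,dy .
\]
Each is maximized by choosing the first maximizing mode at every point, which is a Borel rule. For $z\in\Zac$, the stated identities follow from $\int\nu_q=1$. \qed

\subsection{Proof of Proposition \ref{pr:convex}}

Define $u^*_{j,z}=\sum_\ell\mu_{(j,\ell)}\,\check v((j,\ell),\tau(z,\ell))$, summing over the $X_\ell$ of positive volume. Since $\sum_\ell\mu_{(j,\ell)}\le1$, this lies in $[0,1]$. The formula for $\check W_a$ follows from $e_q=\mu_qe_j$. Thus $V^{u^*}=\check V$, and Proposition~\ref{pr:game} gives $\Phi u^*=u^*$.

The $e_j$ and $\nu_j$ are nonnegative, so $\Phi$ is monotone and has convex coordinates. Hence $\Psi$ is convex. By \eqref{eq:sandwich},
\[
\Phi(u+c\mathbf 1)\le\Phi u+(1-\eta)c\mathbf 1\qquad\text{for }c\ge0.
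\]
Together with monotonicity, this makes $\Phi$ a contraction in the supremum norm.

Given $u$, let $\rho=\max\{0,\max_{j,z}(\Phi u-u)_{j,z}\}$ and $u'=u+(\rho/\eta)\mathbf 1$. Then
\[
\Phi u'\le u+\big(\rho+(1-\eta)\rho/\eta\big)\mathbf 1=u'.
\]
Iterating gives $u^*\le u'$. Therefore
\[
\Psi(u)-\Psi(u^*)=\sum_{j,z}(u'-u^*)_{j,z}+\frac\rho\eta
\ge\|u'-u^*\|_\infty+\|u-u'\|_\infty\ge\|u-u^*\|_\infty .
\]
\qed

\subsection{Proof of Theorem \ref{th:correct}}\label{app:correct}

The number of states follows from the construction and Proposition~\ref{pr:expand}. For a kernel $\omega\in\{\check t,t,\theta\check t\}$, define an operator on bounded Borel functions on $X\times Z$ by
\[
(\B_\omega U)(x,z)=
\begin{cases}
1,&z\in\Zac,\\
\max_a\int_X\omega_a(x,y)\,U\big(y,\tau(z,L(y))\big)\,dy,&z\notin\Zac .
\end{cases}
\]
For a family of rules $\pi=(\pi_z)$, let $\B^\pi_\omega$ use $a=\pi_z(x)$ in place of the maximum. These operators are monotone and preserve $[0,1]$-valued functions. They are contractions, with factor $1-\eta$ for $\check t$ and $t$, and factor $1-\eta/2$ for $\theta\check t$. Let $V$ and $V^\pi$ be the fixed points of $\B_t$ and $\B_t^\pi$.

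By induction on $k$, conditioning on the first step, no strategy succeeds within $k$ steps with probability greater than $(\B_t^k\mathbf 1_{\Zac})(x,z_x)$. The strategy given by $\pi$ does so with probability exactly $((\B_t^\pi)^k\mathbf 1_{\Zac})(x,z_x)$. Letting $k\to\infty$ shows that $P^*(\varphi\mid x)\le V(x,z_x)$, and that $\pi$ succeeds with probability $V^\pi(x,z_x)$.

Each $\nu_q$ is supported on $X_{L(q)}$. Proposition~\ref{pr:game} and \eqref{eq:factor} therefore give
\[
\check W_a(x,z)=\int_X\check t_a(x,y)\,\check V\big(y,\tau(z,L(y))\big)\,dy,
\]
and the same identity for $\hat W_a$, with $\theta\check t$ and $\hat V$. Thus $\check V$ and $\hat V$ are the fixed points of $\B_{\check t}$ and $\B_{\theta\check t}$. On nonnegative functions, \eqref{eq:sandwich} gives $\B_{\check t}\le\B_t\le\B_{\theta\check t}$. Iteration yields $\check V\le V\le\hat V$. Moreover,
\[
\|\hat V-\check V\|_\infty
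\le\|\B_{\theta\check t}\hat V-\B_{\check t}\hat V\|_\infty+\|\B_{\check t}\hat V-\B_{\check t}\check V\|_\infty
\le(\theta-1)+(1-\eta)\|\hat V-\check V\|_\infty .
\]
Since $\theta-1\le2\delta=\eps\eta$, we obtain $\|\hat V-\check V\|_\infty\le\eps$.

For the lower bound, suppose that $\check W_{\pi_z(x)}(x,z)\ge\max_a\check W_a(x,z)-\rho$ for all $x,z$, where $\rho\ge0$. Then $\B_t^\pi\check V\ge\B^\pi_{\check t}\check V\ge\check V-\rho$. Hence
\[
\B_t^\pi(\check V-\rho/\eta)\ge\check V-\rho-(1-\eta)\rho/\eta=\check V-\rho/\eta .
\]
Iterating gives
\begin{equation}\label{eq:greedy}
V^\pi\ge\check V-\rho/\eta .
\end{equation}
The rules $\pi_z^*$ satisfy the hypothesis with $\rho=0$, which completes the proof. \qed

\subsection{Proof of Theorem \ref{th:time}}

Use the construction of Section~\ref{sec:abs} with accuracy $\eps/4$, and put $\beta=\eps\eta/8$. The numbers $n$, $D$ and $\log(1/\beta)$ are polynomially bounded.

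We first show that $\Psi(u)$ can be evaluated to any precision in polynomial time, for rational $u$. In \eqref{eq:Phi}, replace $e_j,\nu_j$ by the polynomials of Proposition~\ref{pr:poly}, with accuracy $2^{-b}$. The maximum is $1$-Lipschitz in the supremum norm. The integral thus changes by at most $2^{-b}$ times a number whose logarithm is polynomial in the parameters and in the length of $u$.

Now split $X$ according to the label $\ell$. When $z'=\tau(z,\ell)$ is not accepting, split further according to the first mode that maximizes $\sum_{j\in J^a}\tilde e_j(y)u_{j,z'}$. There are at most $|A|2^{|\Upsilon|}$ pieces, which is polynomial because the DFA table is part of the input. Each piece is semialgebraic with a description of polynomial length, and on it the integrand is a rational polynomial. Lemma~\ref{le:int} therefore evaluates $\Phi u$. The factor $(D+1)/\eta$ in $\Psi$ costs only $O(\log D+\Gamma^3)$ additional bits.

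By Proposition~\ref{pr:convex} and the convex minimization result of Section~\ref{sec:tools}, we can find a rational $u$ with $\|u-u^*\|_\infty\le\beta/2$ in polynomial time. Put
\[
\tilde W_{a,z}=\sum_{j\in J^a}\tilde e_j\,u_{j,z},
\]
where $|\tilde e_j-e_j|\le\beta/(4|J|)$ on $B$. Since $\sum_{j\in J^a}e_j\le1$ and $\|u\|_\infty\le2$, we have $|\tilde W_{a,z}(x)-\check W_a(x,z)|\le\beta$ on $X$.

The resulting strategy $\sigma$ thus satisfies \eqref{eq:greedy} with $\rho=2\beta$. Suppose $z_x\notin\Zac$, and write $\tilde p(x)=\max_a\tilde W_{a,z_x}(x)$. By \eqref{eq:greedy} and Theorem~\ref{th:correct},
\[
\tilde p(x)-\beta-\frac{2\beta}\eta\le P(\varphi\mid x,\sigma)\le P^*(\varphi\mid x)\le\tilde p(x)+\beta+\frac\eps4 .
\]
Both error terms are at most $\eps/2$, which gives \eqref{eq:goal}. If $z_x\in\Zac$, every strategy succeeds. \qed

\subsection{Proof of Theorem \ref{th:lower}}

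Constants denoted by $C$ depend only on the system and may change from line to line. For ordered points $x=(x_1<\dots<x_N)$, write $\Delta(x)=\prod_{i<j}(x_j-x_i)$.

\textbf{One coordinate.} Let $t$ be the transition density of a coordinate with drift $f\ne0$ and variance $s^2$. Put $I_0=[-1,0)$ and $I_1=[0,1]$. For binary words, define
\[
\psi_\emptyset=1,\qquad \psi_{bw}(x)=\int_{I_b}t(x,y)\psi_w(y)\,dy\quad(b\in\{0,1\}).
\]
Up to positive continuous factors that each depend on one variable, $t(x,y)$ equals $e^{a(x)(1+y)}$. Here $a(x)=(|f|+fx)/s^2$, which is nonnegative on $[-1,1]$.

For increasing sequences of nonnegative numbers $a_i$ and $a'_j$, the Cauchy--Binet formula gives
\[
\det[e^{a_ia'_j}]=\sum_{0\le k_1<\dots<k_N}\frac{\det[a_i^{k_l}]\,\det[(a'_j)^{k_l}]}{k_1!\cdots k_N!}
\ge\frac{\Delta(a)\Delta(a')}{\prod_{k<N}k!}.
\]
The inequality holds because generalized Vandermonde determinants are nonnegative \cite{Karlin}. Consequently, for $N\ge2$ and ordered points in $[-1,1]$,
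\begin{equation}\label{eq:tp}
\pm\det[t(x_i,y_j)]\ge N^{-CN^2}\Delta(x)\Delta(y),
\end{equation}
where the sign depends only on $N$ and the sign of $f$.

Let $n=2^k$, and let $D_k(x)=\det[\psi_w(x_i)]$, with $1\le i\le n$ and with $w\in\{0,1\}^k$ in lexicographic order. We show that
\begin{equation}\label{eq:det}
\pm D_k(x)\ge e^{-\gamma_k}\Delta(x),\qquad\gamma_k\le Ck4^k,
\end{equation}
with a sign independent of the ordered points $x$. For $k=0$, take $\gamma_0=0$. The composition formula for determinants \cite{Karlin} gives
\[
D_{k+1}(x)=\int_{y_1<\dots<y_{2n}}\det[t(x_i,y_j)]\;\det[\mathbf 1_{I_b}(y_j)\psi_w(y_j)]_{j,\,bw}\;dy .
\]
The second determinant vanishes unless the first $n$ points $y'$ lie in $I_0$ and the last $n$ points $y''$ lie in $I_1$. In that case it equals $D_k(y')D_k(y'')$. By \eqref{eq:tp} and induction, the integrand has constant sign, and
\[
\pm D_{k+1}(x)\ge(2n)^{-4Cn^2}e^{-2\gamma_k}\Delta(x)\int\Delta(y)\Delta(y')\Delta(y'')\,dy .
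\]
Divide $[-1,1]$ into $2n$ equal intervals, and restrict $y_j$ to the middle third of the $j$th one. This region has volume $(3n)^{-2n}$. The integrand has $3n^2-2n$ factors, each at least $1/(3n)$ there. The integral is thus at least $(3n)^{-3n^2}$. We may therefore take $\gamma_{k+1}=2\gamma_k+C(k+1)4^k$, which proves \eqref{eq:det}.

Take $k\ge1$ and $x_i=i/n$. Then $\Delta(x)\ge n^{-n^2}$, so $|D_k(x)|\ge n^{-Cn^2}$. The matrix $[\psi_w(x_i)]$ has entries in $[0,1]$, so its singular values $s_1\ge\dots\ge s_n$ are at most $n$. Thus $|D_k(x)|\le n^{n/2}s_{n/2}^{n/2}$, which gives $s_{n/2}\ge n^{-Cn}$.

\textbf{Part (a).} The coordinates evolve independently. For a word $w$ of length $k$, with $i$th coordinate word $w^{(i)}$,
\begin{equation}\label{eq:prod}
P(\varphi_w\mid x)=\rho^k\prod_{i=1}^d\psi^{(i)}_{w^{(i)}}(x_i).
\end{equation}
Here $\rho>0$ is the one-step probability that the last $m-d$ coordinates lie in $[-1,1]$. Evaluate \eqref{eq:prod} for all $w$ of length $k$ and all $x\in\{1/n,\dots,1\}^d\times\{0\}^{m-d}$. The resulting $n^d\times n^d$ matrix is $\rho^k$ times a Kronecker product of $d$ matrices of the kind just studied. It therefore has at least $(n/2)^d$ singular values of size at least $n^{-Cn}$.

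By hypothesis, this matrix is entrywise within $\eps$ of a matrix of rank at most $N$. Their difference has operator norm at most $n^d\eps$. Hence $N\ge(n/2)^d$ whenever $n^d\eps<n^{-Cn}$. For small $\eps$, this condition holds for a power of two $n$ that is at least a positive constant times $\ln(1/\eps)/\ln\ln(1/\eps)$.

\textbf{Part (b).} Fix $i\le d$, and take two words of length one that differ only in coordinate $i$. By \eqref{eq:prod}, the ratio of their probabilities is $\psi_1^{(i)}(x_i)/\psi_0^{(i)}(x_i)$. In the one-coordinate notation, its logarithmic derivative is
\[
\frac f{s^2}\big(\mathbb E[y\mid y\in I_1]-\mathbb E[y\mid y\in I_0]\big),
\]
where $y$ has density $t(x_i,\cdot)$. This is continuous and nonzero, so it is bounded away from zero on $[-1,1]$. Both probabilities are also bounded away from zero on $X$.

If $x$ and $x'$ lie in the same cell, each probability differs between them by at most $2\eps$. The logarithm of the ratio then differs by at most $C\eps$, so $|x_i-x_i'|\le C\eps$. The projection of each cell to the first $d$ coordinates thus lies in a cube of side $C\eps$. These projections cover $[-1,1]^d$, so $N\ge c\eps^{-d}$. \qed

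\subsection{Proof of Proposition \ref{pr:hard}}

\textbf{Part (a).} Computing the volume of $S=\{y\in[0,1]^m:c\cdot y\le b\}$, for positive integers $c_i$ and $b$, is $\#\mathrm P$-hard \cite{DF}. This volume is an integer multiple of $1/(m!\prod_ic_i)$. Take $F=0$, $\Sigma=I$, $X=[-1,1]^m$ and $r_1=2^{-k}S$. Let $\varphi$ say that $p_1$ holds at time one.

On $r_1$, the Gaussian density lies between $(2\pi)^{-m/2}(1-m4^{-k})$ and $(2\pi)^{-m/2}$. Hence $(2\pi)^{m/2}2^{km}P^*(\varphi\mid0)$ is within $m4^{-k}$ of the volume of $S$. For a polynomially large $k$, polynomially many bits of $P^*(\varphi\mid0)$ determine this volume.

\textbf{Part (b).} It is $\mathrm{NP}$-hard to decide whether a positive integer $T$ is a nonnegative integer combination of given positive integers $c_1,\dots,c_k\le T$. This is the integer knapsack problem \cite{PS}. Put $\rho=1/(8(T+2)^3)$ and $s=\rho/(5(T+2))$. Use the modes
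\[
F(a_i)=\begin{pmatrix}1&c_i\\0&1\end{pmatrix},\qquad \Sigma_{a_i}=s^2I .
\]
Let $X=[-1,T+1]\times[0,2]$ and $r_1=[T-\frac14,T+\frac14]\times[0,2]$. Start from $(0,1)$, and let $\varphi$ say that $p_1$ eventually holds. All these data have polynomial length.

By Chebyshev's inequality, with probability at least $0.9$ all noise coordinates in the first $T+2$ steps have modulus at most $\rho$. On this event, under any strategy, the second coordinate stays within $(T+2)\rho$ of $1$ during those steps. The first coordinate stays within $(T+2)(T(T+2)+1)\rho\le1/8$ of the sum of the $c_i$ chosen so far.

If $T$ is representable, a representation has at most $T$ terms, and applying the corresponding modes succeeds on this event. If $T$ is not representable, then on this event the path avoids $r_1$ and has left $X$ by time $T+2$. The optimal probability is therefore at least $0.9$ in the first case and at most $0.1$ in the second. Accuracy $1/4$ distinguishes the two. \qed

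\end{document}
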